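\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\eps{\epsilon}

\title{Sequential Convex Programming for Structured Nonlinear Programs: KKT Points without Lipschitz Gradients and Avoidance of Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Lu's nonmonotone sequential convex programming (SCP) method for problems whose objective and constraints are each a smooth function plus a difference of convex functions. Lu proved that accumulation points satisfying Slater's condition are KKT points, assuming Lipschitz gradients and a uniformly continuous objective. We first remove both assumptions. We then strengthen the conclusion to second order when the gradients are locally Lipschitz. With a stabilized line search and a relaxation factor that may be arbitrarily close to one, the method does not converge to a regular strict saddle point, for almost every choice of parameters and initial point. When the convex terms kept in the subproblem are smooth and there is no set constraint, the relaxation can be replaced by an arbitrarily small randomization of the trial constants. For generic semialgebraic problems satisfying a transversality condition, bounded runs from almost every initial point converge linearly to strict local minimizers.
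\end{abstract}

\section{Introduction}\label{intro}

Our subject is the structured nonlinear program
\begin{equation}\label{P}
\begin{array}{ll}
\min & F(x):=f(x)+p(x)-u(x)\\
\mbox{s.t.} & g_i(x)+q_i(x)-v_i(x)\le 0,\quad i=1,\ldots,m,\\
& x\in\cX,
\end{array}
\end{equation}
with $\cX\subseteq\R^n$ closed and convex. The only standing hypothesis is the following.

\begin{assumption}\label{A1}
On some open convex set $\cO\supseteq\cX$, the functions $f,g_i$ are continuously differentiable and the functions $p,u,q_i,v_i$ are finite and convex.
\end{assumption}

Lu \cite{Lu} introduced sequential convex programming (SCP) methods for \eqref{P}, extending the moving balls method of Auslender et al.\ \cite{AST}. His main results \cite[Theorems 3.5 and 3.10]{Lu} state that an accumulation point of the iterates is a KKT point if the limiting subproblem satisfies Slater's condition. They require $\nabla f$ and $\nabla g_i$ to be Lipschitz on $\cX$. For the nonmonotone line search, $F$ must also be uniformly continuous on a level set.

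Later work established convergence of the whole sequence for subclasses of \eqref{P} under Kurdyka--{\L}ojasiewicz assumptions; see Bolte and Pauwels \cite{BP}, Yu et al.\ \cite{YPL}, and Liu and Pan \cite{LP}, who allow upper-$C^2$ data and a weaker constraint qualification. Boob et al.\ \cite{BDL} gave complexity bounds for a related method. These results use quadratic upper bounds on the data, and their conclusions are of first order. Wang et al.\ \cite{WZZ} built majorants from H\"older constants of the gradients. They also reached approximate second-order points by adding second-order subproblems. Merely $C^1$ data have been treated without functional constraints, by Kanzow and Mehlitz \cite{KM} for proximal gradient methods and by Olikier and Waldspurger \cite{OW} for projected gradient methods.

A KKT point may be a saddle point. Lee et al.\ \cite{Lee} showed that gradient descent avoids strict saddles from almost every initial point, and Mu\c{s}at and Boumal \cite{MB1,MB2} extended this to a stabilized line search and to varying step sizes. Projected gradient descent does not have this property in general \cite{NLR}. Davis and Drusvyatskiy \cite{DD} recovered it for relaxed proximal point and proximal gradient methods, at saddles of weakly convex functions that have an active manifold. Their global argument uses a Lipschitz bound on the iteration map, and for the prox-linear method, where they had no such bound, their result is local. Methods with random perturbations are studied in \cite{BRA,Sparse}. These results do not apply to SCP. Its subproblems have moving feasible sets, and its iteration map can be discontinuous and can send open sets to null sets.

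We improve the convergence theorem for the line search method of \cite{Lu} in three ways.
\begin{itemize}
\item[(i)] Under Assumption \ref{A1} alone, the unmodified method is well defined and its accumulation points are Fritz John points. They are KKT points under Slater's condition (Theorem \ref{first}).
\item[(ii)] For locally Lipschitz gradients, a stabilized form of the method almost never converges to a regular KKT point that violates the second-order necessary condition (Theorem \ref{main}). It solves the same subproblems and adds no noise to iterates or gradients. All of $p,u,q_i,v_i$ may be nonsmooth, and no constraint qualification or $C^2$ smoothness is assumed away from the limit.
\item[(iii)] For almost all linear and right-hand side perturbations of a semialgebraic problem satisfying a transversality condition, almost all bounded runs converge linearly to a strict local minimizer (Theorem \ref{locmin}).
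\end{itemize}
The main new tool is Proposition \ref{null}. It parametrizes the subproblems by their multipliers instead of their curvature constants, and thereby controls preimages of null sets with no continuity of the iteration map.

Section \ref{opt} treats optimality conditions. Section \ref{scp} states the method and proves (i). Section \ref{var} states the stabilized variant, proves (ii) and (iii), and gives examples showing why their hypotheses are imposed.

\subsection{Notation}

Put $g_0=f$, $q_0=p$, $v_0=u$, and let $\phi_i=g_i-v_i$ and $F_i=\phi_i+q_i$ for $0\le i\le m$. The feasible set of \eqref{P} is $\cF$, the active set at $x$ is $\cA(x)=\{i\ge1:F_i(x)=0\}$, and $\cN_\cX$ is the normal cone. The map
\[
\cS(x)=\{(s_0,\ldots,s_m): s_i\in\nabla g_i(x)-\partial v_i(x)\}
\]
is locally bounded and has closed graph over $\cX$. When $\cS(x)$ is a singleton, its element is written $\nabla\phi(x)$. We set
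\[
h_i(y;x,s,l)=\phi_i(x)+s_i^T(y-x)+\frac{l_i}2\|y-x\|^2+q_i(y).
\]
For $\lambda\in\R^m$ we put $\lambda_0=1$ and $F_\lambda=\sum_{i=0}^m\lambda_iF_i$, and define $\phi_\lambda,q_\lambda,s_\lambda$ likewise. For an index set $I$, $F_I=(F_i)_{i\in I}$. The entrywise product is $\odot$, and $\R_{++}=(0,\infty)$. ``Null'' and ``almost every'' refer to Lebesgue measure. A map has \emph{property $N^{-1}$} if the preimage of every null set is null.

\section{First- and second-order optimality conditions}\label{opt}

A point $x\in\cF$ is a \emph{Fritz John point} with respect to $s\in\cS(x)$ if some nonzero $\mu\in\R^{m+1}_+$ satisfies
\begin{equation}\label{FJ}
0\in\sum_{i=0}^m\mu_i[s_i+\partial q_i(x)]+\cN_\cX(x),\qquad \mu_iF_i(x)=0\quad(i\ge1).
\end{equation}
If $\mu_0>0$, then $x$ is a \emph{KKT point} in the sense of \cite{Lu}, with multipliers $\lambda_i=\mu_i/\mu_0$. \emph{Slater's condition} at $(x,s)$ asks for some $\bar y\in\cX$ with $h_i(\bar y;x,s,0)<0$ for all $i\ge1$. It is implied by the version in \cite{Lu}, which has $l\ge0$ in place of $0$.

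Given $x\in\cF$ and $s\in\cS(x)$, let $r_0=h_0(\cdot;x,s,0)-F(x)$ and $r_i=h_i(\cdot;x,s,0)$ for $i\ge1$. As in methods of feasible directions \cite{Polak}, we measure stationarity by
\[
\chi(x,s)=-\min\Big\{\max_{0\le i\le m}r_i(y): y\in\cX,\ \|y-x\|\le1\Big\}\ \ge0 .
\]

\begin{lemma}\label{chi}
\begin{itemize}
\item[\rm(i)] If $\chi(x,s)=0$, then $\max_ir_i\ge0$ on $\cX$ and $x$ is a Fritz John point with respect to $s$. If Slater's condition also holds, then $x$ is a KKT point.
\item[\rm(ii)] If $(x^k,s^k)\to(x,s)$ and $\chi(x^k,s^k)\to0$, then $\chi(x,s)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The convex function $\max_ir_i$ vanishes at $x$ and has a local, hence global, minimum over $\cX$ there. The subdifferential formula for a maximum gives \eqref{FJ}. If $\mu_0=0$, then $\sum_{i\ge1}\mu_ir_i\ge0$ on $\cX$, so Slater's condition fails.

(ii) If $\chi(x,s)>0$, convexity gives $y\in\cX$ with $\|y-x\|\le1/2$ and $\max_ir_i(y)<0$. Using this $y$ at $(x^k,s^k)$ shows that $\liminf\chi(x^k,s^k)>0$.
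\end{proof}

Second-order conditions will be stated on an identifiable manifold, following \cite{DL,DD}.

\begin{definition}\label{reg}
A KKT point $x^*$ with multiplier $\lambda^*$ and active set $\cA=\cA(x^*)$ is \emph{regular} if there is a $C^2$ manifold $\cM\subseteq\cX$ through $x^*$ such that:
\begin{itemize}
\item[(R1)] for $i\in\cA\cup\{0\}$, the functions $\phi_i$ and $q_i|_\cM$ are $C^2$ near $x^*$;
\item[(R2)] $\lambda^*_i>0$ for $i\in\cA$, and the differentials of $F_i|_\cM$, $i\in\cA$, at $x^*$ are linearly independent;
\item[(R3)] if $y^j\to x^*$ in $\cX$, $\lambda^j\to\lambda^*$ with $\lambda^j\ge0$ supported on $\cA$, and $w^j\in\partial q_{\lambda^j}(y^j)+\cN_\cX(y^j)$ tends to $-\nabla\phi_{\lambda^*}(x^*)$, then $y^j\in\cM$ for all large $j$.
\end{itemize}
Let $\psi$ be a local $C^2$ parametrization of $\cM$ with $\psi(0)=x^*$, and put
\[
J=D\psi(0),\qquad C=D(F_\cA\circ\psi)(0),\qquad W=\nabla^2(F_{\lambda^*}\circ\psi)(0).
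\]
Let the columns of $Z$ be a basis of $\ker C$, and put $V=JZ$. The \emph{reduced Hessian} is $H=Z^TWZ$. We call $x^*$ a \emph{regular strict saddle} if $H$ has a negative eigenvalue. Conditions on $H$ are vacuous when $\ker C=\{0\}$.
\end{definition}

\begin{remark}
The inequality $H\succeq0$ is the classical second-order necessary condition for \eqref{P} restricted to $\cM$, so it holds at regular local minimizers. For $C^2$ data and $\cX=\R^n$, take $\cM=\R^n$. Then (R1)--(R3) reduce to linear independence of the active gradients and strict complementarity. If instead $p=\|\cdot\|_1$, take for $\cM$ the vectors with the sign pattern of $x^*$. Then (R3) holds when the subgradient of $p$ in the KKT condition lies in the relative interior of $\partial p(x^*)$.
\end{remark}

Regularity is typical for semialgebraic problems. Suppose that $\cO$, $\cX$ and all the functions are semialgebraic. Let $\cO_2$ be the open set of points near which every $\phi_i$ is $C^2$; its complement in $\cO$ is null. Let $\Gamma$ be the closure of $\{(x,\nabla\phi(x)):x\in\cO_2\}$. We use the following transversality condition, with $\dim\emptyset=-\infty$.
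\begin{itemize}
\item[(T)] $\cX$ has a finite partition into semialgebraic $C^1$ manifolds $Q$ such that all $q_i|_Q$ are $C^1$ and $\dim\{(x,s)\in\Gamma:x\in Q\setminus\cO_2\}<\dim Q$.
\end{itemize}
Condition (T) holds if $\cX\subseteq\cO_2$, whatever the $q_i$ are. It holds if $\cX=\R^n$ and the $q_i$ are $C^1$, whatever the $v_i$ are, because the frontier of a semialgebraic set has smaller dimension than the set. It also holds for the SCAD and capped-$\ell_1$ penalties, written as a multiple of $\|x\|_1$ minus $u$, when $\cX=\R^n$ and the other data are $C^2$: partition $\R^n$ by sign patterns.

Let $P(\alpha,\beta)$ be problem \eqref{P} with objective $F(x)-\alpha^Tx$ and constraints $F_i(x)\le\beta_i$. Call $x$ a \emph{limiting Fritz John point} of $P(\alpha,\beta)$ if it is a Fritz John point with respect to $(s_0-\alpha,s_1,\ldots,s_m)$ for some $(x,s)\in\Gamma$. The next theorem adapts the genericity arguments of \cite{SR,DIL} to \eqref{P}. Its proof uses standard facts on semialgebraic stratification and dimension, and the semialgebraic Sard theorem; see \cite{vdDM}.

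\begin{theorem}\label{generic}
Suppose that the data are semialgebraic and satisfy {\rm(T)}. For almost every $(\alpha,\beta)$, problem $P(\alpha,\beta)$ has finitely many limiting Fritz John points, and each is a regular KKT point with nonsingular reduced Hessian.
\end{theorem}

\begin{proof}
Let $Q\subseteq\cX$ be a $C^1$ manifold through $x$, and let $q$ be convex with $q|_Q$ of class $C^1$. On the tangent space of $Q$ at $x$, every $w\in\partial q(x)$ agrees with the differential of $q|_Q$, and every $\nu\in\cN_\cX(x)$ vanishes. Indeed, $x$ minimizes both $q(y)-w^Ty$ and $-\nu^Ty$ over $Q$. We now consider three kinds of limiting Fritz John points $x$. In each case $I=\{i\ge1:\mu_i>0\}$, so that $F_I(x)=\beta_I$.

Case 1): $\mu_0=0$. Partition $\cX$ into finitely many semialgebraic $C^1$ manifolds on which all $q_i$ and $v_i$ are $C^1$. By the observation above, $\beta_I$ is a critical value of $F_I$ on one of them. This occurs only for a null set of $\beta$.

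Case 2): $\mu_0>0$ and $x\in Q\setminus\cO_2$, with $Q$ as in (T). The component of $\alpha-s_\lambda$ tangent to $Q$ is the gradient of $q_\lambda|_Q$ at $x$. Thus $(x,s,\lambda_I)$ confines $\alpha$ to an affine space of dimension $n-\dim Q$. By (T), the possible tuples $(x,s,\lambda_I,\alpha)$ form a set of dimension less than $n+|I|$. So do the pairs $(\alpha,F_I(x))$, and this case also occurs only for a null set of $(\alpha,\beta)$.

Case 3): $\mu_0>0$ and $x\in\cO_2$. For $z\in\R^n$ and $\lambda\in\R^I_{++}$, extended by zeros, let $Y(z,\lambda)$ minimize $q_\lambda(y)+\frac12\|y-z\|^2$ over $\cX$. Thus $y=Y(z,\lambda)$ if and only if $z-y\in\partial q_\lambda(y)+\cN_\cX(y)$. On the open set where $Y\in\cO_2$, define
\[
\Theta(z,\lambda)=\big(z-Y+\nabla\phi_\lambda(Y),\ F_I(Y)\big)\in\R^{n+|I|}.
\]
With $z=x+\alpha-\nabla\phi_\lambda(x)$, we have $Y(z,\lambda)=x$ and $\Theta(z,\lambda)=(\alpha,\beta_I)$. Off a relatively closed semialgebraic set $\Sigma$ of dimension less than $n+|I|$, the maps $Y$ and $q_i\circ Y$ are $C^2$ and $DY$ has locally constant rank. For each $I$, discard those $(\alpha,\beta)$ for which
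\begin{itemize}
\item $(\alpha,\beta_I)$ lies in $\Theta(\Sigma)$ or is a critical value of $\Theta$ off $\Sigma$; or
\item $(\alpha,\beta_I,\beta_j)$ lies in the range of $(\Theta,F_j\circ Y)$ for some $j\in\{1,\ldots,m\}\setminus I$.
\end{itemize}
These form a null set. For the remaining $(\alpha,\beta)$, the active set at $x$ is exactly $I$. Moreover $\Theta^{-1}(\alpha,\beta_I)$ is discrete and semialgebraic, hence finite.

By the constant rank theorem, $Y$ maps a neighborhood of $(z,\lambda)$ onto a $C^2$ manifold $\cM\subseteq\cX$ and has a $C^2$ right inverse there. This gives (R1). Since $F_I\circ Y$ is a submersion at $(z,\lambda)$, so is $F_I|_\cM$ at $x$, which gives (R2). For sequences as in (R3), we have $y^j=Y(y^j+w^j,\lambda^j)$ and $(y^j+w^j,\lambda^j)\to(z,\lambda)$. Hence (R3) holds.

Finally, the local inverse of $\Theta$ provides a KKT point in $\cM$ and a multiplier that are $C^1$ functions of $\alpha$. Differentiating the KKT equations on $\cM$ in any direction $\dot\alpha$ gives
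\[
W\dot\zeta+C^T\dot\lambda=J^T\dot\alpha,\qquad C\dot\zeta=0 .
\]
Thus $V^T\dot\alpha$ lies in the range of $H$. As $V^T$ is surjective, $H$ is nonsingular.
\end{proof}

\section{A sequential convex programming method}\label{scp}

For $x\in\cF$, $s\in\cS(x)$ and $l\in\R^{m+1}_{++}$, the subproblem is
\begin{equation}\label{sub}
\min_{y\in\cX}\{h_0(y;x,s,l):\ h_i(y;x,s,l)\le0,\ i=1,\ldots,m\}.
\end{equation}
It is strongly convex and $x$ is feasible for it, so it has a unique solution $y$. This solution minimizes $\max\{h_0-h_0(y),h_1,\ldots,h_m\}$ over $\cX$. Hence there is $\mu\ge0$ with $\sum_i\mu_i=1$ such that
\begin{equation}\label{subFJ}
y\ \mbox{minimizes}\ \sum_{i=0}^m\mu_ih_i\ \mbox{over}\ \cX,\qquad \mu_ih_i(y)=0\quad(i\ge1).
\end{equation}

\medskip\noindent
{\bf Nonmonotone SCP method for \eqref{P}:}\\[3pt]
Fix $c>0$, $\tau>1$, $0<L_{\min}<L_{\max}$, an integer $M\ge0$, $\theta\in(0,1]$ and $x^0\in\cF$. For $k=0,1,\ldots$:
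\begin{itemize}
\item[1)] Pick $s^k\in\cS(x^k)$.
\item[2)] Pick a trial vector $l\in[L_{\min},L_{\max}]^{m+1}$.
\item[3)] Let $y$ solve \eqref{sub} for $(x^k,s^k,l)$, and put $z=x^k+\theta(y-x^k)$.
\begin{itemize}
\item[3a)] If $z\notin\cF$, multiply $l_1,\ldots,l_m$ by $\tau$ and repeat step 3).
\item[3b)] Otherwise, if the inequality
\begin{equation}\label{test}
F(z)\le R_k-\frac c2\|z-x^k\|^2,\qquad R_k:=\max_{\max\{k-M,0\}\le j\le k}F(x^j),
\end{equation}
fails, multiply $l_0$ by $\tau$ and repeat step 3).
\end{itemize}
\item[4)] Set $x^{k+1}=z$ and $l^k=l$.
\end{itemize}
{\bf end}
\medskip

For $\theta=1$ this is exactly the line search method of \cite{Lu}. The relaxation factor $\theta$ is needed only in Section \ref{var}. We begin with estimates for a single pass through step 3).

\begin{lemma}\label{trial}
Let $\Omega\subseteq\cF$ be compact. There are $G>0$ and a compact convex set $\Omega'\subseteq\cX$, both independent of $L_{\max}$, such that the following hold in step 3) whenever $x^k\in\Omega$. Here $d=y-x^k$ and
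\[
\omega(t)=\max\{\|\nabla g_i(a)-\nabla g_i(a')\|: a,a'\in\Omega',\ \|a-a'\|\le t,\ 0\le i\le m\}.
\]
\begin{itemize}
\item[\rm(i)] $x^k,y\in\Omega'$.
\item[\rm(ii)] $\chi(x^k,s^k)\le(G+\|l\|_\infty)\|d\|$.
\item[\rm(iii)] If $z$ is rejected, then $d\ne0$ and one of the entries $l_i$ about to be multiplied satisfies $(l_i-c)\|d\|<2\omega(\|d\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=x^k$. Feasibility and optimality of $y$ in \eqref{sub} give
\begin{equation}\label{ri}
r_i(y)\le-\frac{l_i}2\|d\|^2,\qquad i=0,\ldots,m .
\end{equation}
Let $G$ bound $\|s_0+w\|$ over $x\in\Omega$, $s\in\cS(x)$ and $w\in\partial q_0(x)$. Then $r_0(y)\ge-G\|d\|$. With \eqref{ri} this gives $\|d\|\le2G/L_{\min}$, and (i) follows.

Take $\mu$ from \eqref{subFJ}, and put $r=\sum_i\mu_ir_i$ and $\ell=\mu^Tl$. By complementarity, $r(y)\ge-G\|d\|-\frac\ell2\|d\|^2$. For $a\in\cX$ with $\|a-x\|\le1$, the optimality condition in \eqref{subFJ} yields
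\[
\max_ir_i(a)\ge r(a)\ge r(y)-\ell d^T(a-x-d)\ge-(G+\ell)\|d\|.
\]
This proves (ii).

Since $r_i(x)\le0$, convexity and \eqref{ri} give $r_i(z)\le-\theta l_i\|d\|^2/2$. The subgradient inequality for $v_i$ and the mean value theorem for $g_i$ give $F_i(z)\le h_i(z;x,s^k,0)+\theta\|d\|\omega(\|d\|)$. Therefore
\begin{align*}
F(z)-F(x)&\le\theta\|d\|\big(\omega(\|d\|)-l_0\|d\|/2\big),\\
F_i(z)&\le\theta\|d\|\big(\omega(\|d\|)-l_i\|d\|/2\big),\qquad i\ge1 .
\end{align*}
Since $z\in\cX$, $F(x)\le R_k$ and $\theta\le1$, these imply (iii).
\end{proof}

Without Lipschitz gradients, no value of $l$ need make the models majorize the data. The inner loop nevertheless stops.

\begin{theorem}\label{inner}
Step 3) is repeated finitely many times in each iteration. Moreover, for every compact $\Omega\subseteq\cF$ and $\eps>0$ there is $\eta>0$ such that $\|x^{k+1}-x^k\|\ge\eta$ whenever $x^k\in\Omega$ and $\chi(x^k,s^k)\ge\eps$.
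\end{theorem}

\begin{proof}
If $\chi(x^k,s^k)=0$, then Lemma \ref{chi}(i) and \eqref{ri} force $d=0$, and the first trial is accepted.

Suppose that $x^k\in\Omega$ and $\chi(x^k,s^k)\ge\eps$, and let $\kappa=L_{\max}/L_{\min}$. The ratios among $l_1,\ldots,l_m$ never exceed $\kappa$. Consider a rejection that increases $L=\|l\|_\infty$, where $L\ge\max\{G,2\tau\kappa c\}$. One of the entries being multiplied exceeds $L/\tau$, so all of them exceed $L/(\tau\kappa)$. Lemma \ref{trial}(iii) gives
\[
L\|d\|\le4\tau\kappa\,\omega(\|d\|)\le C_0:=4\tau\kappa\sup_t\omega(t)<\infty .
\]
By Lemma \ref{trial}(ii), it follows that
\[
\eps\le2L\|d\|\le8\tau\kappa\,\omega(C_0/L).
\]
Since $\omega(t)\to0$ as $t\downarrow0$, this bounds $L$. Thus all vectors tried satisfy $\|l\|_\infty\le\bar L$, with $\bar L$ independent of $k$. Each rejection multiplies an entry by $\tau$, so the loop is finite. By Lemma \ref{trial}(ii), we may take $\eta=\theta\eps/(G+\bar L)$.
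\end{proof}

We can now prove the first-order theorem. The backward induction in part (i) goes back to \cite{GLL}; see \cite{OW} for a localized argument for projected gradients.

\begin{theorem}\label{first}
Let Assumption \ref{A1} hold, and suppose that $x^k\to x^*$ along a subsequence $K$.
\begin{itemize}
\item[\rm(i)] Along every bounded subsequence of $\{x^k\}$, we have $F(x^k)\to F(x^*)$ and $x^{k+1}-x^k\to0$. Both limits hold along the whole sequence if $\nabla f$ is Lipschitz on $\cX$, or if $F$ is uniformly continuous on $\{x\in\cF:F(x)\le F(x^0)\}$.
\item[\rm(ii)] $x^*$ is a Fritz John point with respect to every accumulation point $s^*$ of the bounded sequence $\{s^k\}_K$. It is a KKT point if Slater's condition holds at $(x^*,s^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{test}, $R_k$ is nonincreasing. Since $R_k\ge F(x^k)$, it has a finite limit $F^*$. Let $\{x^k\}_{K'}$ be bounded. By Lemma \ref{trial}(i), the points $x^{k+j}$ with $k\in K'$ and $0\le j\le M+1$ lie in a compact subset of $\cF$. On this set $F$ is uniformly continuous.

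Every subsequence of $K'$ has a further subsequence on which $R_{k+M}=F(x^{k+j})$ for a fixed $j\in\{0,\ldots,M\}$. On it, $F(x^{k+j})\to F^*$. If $F(x^{k+i})\to F^*$ for some $1\le i\le j$, then
\[
\frac c2\|x^{k+i}-x^{k+i-1}\|^2\le R_{k+i-1}-F(x^{k+i})\to0,
\]
and uniform continuity gives $F(x^{k+i-1})\to F^*$. Descending to $i=0$, we conclude that $F(x^k)\to F^*$ along $K'$. Applying this to $K'+1$ and using \eqref{test} gives $x^{k+1}-x^k\to0$ along $K'$. The choice $K'=K$ shows that $F^*=F(x^*)$.

If $F$ is uniformly continuous on the level set, the same argument applies to the whole sequence. If $\nabla f$ is $L_f$-Lipschitz, then $r_0(x^{k+1})\le0$ gives
\[
F(x^{k+1})-\frac{L_f}2\|x^{k+1}-x^k\|^2\le F(x^k)\le R_k,
\]
and these inequalities replace uniform continuity in the induction step.

(ii) By (i) and Theorem \ref{inner}, $\chi(x^k,s^k)\to0$ along $K$. Now apply Lemma \ref{chi}.
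\end{proof}

\begin{remark}\label{conn}
(a) Slater's condition cannot be omitted from the last assertion. If it fails at $(x^0,s^0)$, then $\chi(x^0,s^0)=0$ and $x^1=x^0$, whatever the objective is.

(b) By part (i), the accumulation points of a bounded run form a connected set. So an accumulation point of such a run that is isolated among the Fritz John points is its limit.
\end{remark}

\section{A variant that avoids saddle points}\label{var}

In this section we add the following hypothesis.

\begin{assumption}\label{A2}
The gradients $\nabla f$ and $\nabla g_i$ are locally Lipschitz on $\cO$.
\end{assumption}

We specify step 2) so that the constants are no longer reset once the steps are short. This stabilization is borrowed from \cite{MB1}. Let $\cG\subset\R^{m+1}_{++}$ be the countable set of vectors whose entries are positive rationals times integer powers of $\tau$.

\medskip\noindent
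{\bf Stabilized SCP method for \eqref{P}:}\\[3pt]
Fix $\delta>0$, $0<b_{\min}<b_{\max}$, $\sigma\in\R^{m+1}_{++}$ and vectors $e^k\ge0$ with $e^k\to0$. Run the method of Section \ref{scp} with step 2) replaced by the following.
\begin{itemize}
\item[2$'$)] If $k\ge1$ and $\|x^k-x^{k-1}\|\le\delta$, let $b=b^{k-1}$. Otherwise pick any $b\in\cG\cap[b_{\min},b_{\max}]^{m+1}$. Put $l=(\sigma+e^k)\odot b$.
\end{itemize}
After step 4), define $b^k\in\cG$ by $l^k=(\sigma+e^k)\odot b^k$.\\
{\bf end}
\medskip

A \emph{run} is any sequence obtained from admissible choices of $s^k$ and $b$. For instance, $b$ may consist of rounded Barzilai--Borwein quotients. Each inner loop is finite by Theorem \ref{inner}. We need several lemmas before the main theorem.

\begin{lemma}\label{settle}
Along a bounded run, all vectors $l$ lie in a compact subset of $\R^{m+1}_{++}$, so Theorem \ref{first} applies. Along a convergent run, $b^k$ is eventually constant.
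\end{lemma}

\begin{proof}
All entries of $l$ are at least $b_{\min}\min_i\sigma_i$. In Lemma \ref{trial} we now have $\omega(t)\le L't$ for some $L'$. So at each rejection, one of the multiplied entries is less than $c+2L'$. The ratios among $l_1,\ldots,l_m$ are bounded independently of $k$. Hence all multiplied entries are uniformly bounded, and so is $\{b^k\}$. Along a convergent run, $b$ is eventually never reset. From then on its entries change only by factors of $\tau$, which can happen only finitely often.
\end{proof}

For globally Lipschitz gradients the same bound holds for all runs. With $\theta=1$, the stabilized method is then an instance of the method of \cite{Lu}.

The next lemma collects consequences of the area formula. The use of Fubini's theorem in part (ii) follows \cite{MB1}.

\begin{lemma}\label{gmt}
\begin{itemize}
\item[\rm(i)] Let $\Psi:A\subseteq\R^r\to\R^r$ be Lipschitz. Then $\Psi(A)$ is the union of a null set and countably many sets $\Psi(A_j)$ such that each $\Psi|_{A_j}$ has a Lipschitz inverse.
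\item[\rm(ii)] Let $\Xi:\R^n\times\R^r\to\R^n$ be Lipschitz, where $r\ge0$. For almost every $(w,t)\in\R^r\times\R$, the map $x\mapsto x+t\,\Xi(x,w)$ has property $N^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
A Lipschitz map between subsets of $\R^r$ extends to a Lipschitz map on $\R^r$. The extension is differentiable almost everywhere. It maps null sets, and the set where its derivative is singular, to null sets. The set where its derivative is nonsingular is covered by countably many sets on which it has a Lipschitz inverse. For these facts see \cite[2.10.43, 3.1.6, 3.2.2, 3.2.3]{Fed}. They give (i), and they show that a Lipschitz map whose derivative is nonsingular almost everywhere has property $N^{-1}$.

For (ii), at almost every $(x,w)$ the function $\det(I+tD_x\Xi(x,w))$ is a polynomial in $t$ that equals $1$ at $t=0$. By Fubini's theorem, for almost every $(w,t)$ it is nonzero for almost every $x$.
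\end{proof}

The following is the standard cone argument behind center-stable manifold theorems; compare \cite{MB2}.

\begin{lemma}\label{cone}
Let $P\in\R^{n\times n}$ have spectral radius greater than $1$. There is $\eta>0$ with the following property. If $U$ is bounded and $\Phi_k:U\to\R^n$ are such that each $\Phi_k-P$ is $\eta$-Lipschitz, then the set of $x^0$ whose orbit $x^{k+1}=\Phi_k(x^k)$ stays in $U$ is null.
\end{lemma}

\begin{proof}
Split $\R^n=E_1\oplus E_2$ into invariant subspaces, where $E_1\neq\{0\}$ corresponds to the eigenvalues of modulus greater than $1$. Choose norms and numbers $a_1>a_2>1$ with $|P\xi|\ge a_1|\xi|$ on $E_1$ and $|P\xi|\le a_2|\xi|$ on $E_2$. Give $\R^n$ the maximum of the two norms. Take $\eta$ so small that $\Phi_k-P$ is $\gamma$-Lipschitz in this norm, where $\gamma=(a_1-a_2)/2$.

If the difference $\xi$ of two orbits satisfies $|\xi_1|\ge|\xi_2|$, then the next difference $\xi'$ satisfies
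\[
|\xi_1'|\ge(a_1-\gamma)|\xi_1|=(a_2+\gamma)|\xi_1|\ge|\xi_2'|.
\]
As $a_1-\gamma>1$, both orbits can stay in $U$ only if $\xi=0$. The set in question is therefore a Lipschitz graph over a subset of $E_2$, and so it is null.
\end{proof}

We turn to the global behavior of the iteration map. By Alexandrov's theorem \cite[Theorem 13.51]{RW} and Assumption \ref{A2}, for almost every $x\in\cO$ there is an integer $j$ with
\[
\|\nabla\phi(x')-\nabla\phi(x)\|\le j\|x'-x\|
\]
at all points $x'$ of differentiability with $\|x'-x\|<1/j$. Sort the points $x$ by $j$, cut the resulting sets into pieces of diameter less than $1/j$, and use inner regularity. This gives countably many compact sets $D_j$ that cover almost all of $\cO$ and on each of which $\nabla\phi$ exists and is Lipschitz.

Put $\cF_0=\cF\cap\bigcup_jD_j$. For $x\in\cF_0$, let $T(x,l)$ be the solution of \eqref{sub}. The map $T$ is Borel, being the pointwise limit as $j\to\infty$ of the minimizers of $h_0+j\sum_{i\ge1}\max\{h_i,0\}$ over $\cX$.

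\begin{proposition}\label{null}
\begin{itemize}
\item[\rm(a)] For almost every $(l,\theta)\in\R^{m+1}_{++}\times(0,1)$, the map $x\mapsto x+\theta(T(x,l)-x)$ on $\cF_0$ has property $N^{-1}$.
\item[\rm(b)] If $\cX=\R^n$ and $q_0,\ldots,q_m$ have locally Lipschitz gradients, then $T:\cF_0\times\R^{m+1}_{++}\to\R^n$ has property $N^{-1}$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $I\subseteq\{1,\ldots,m\}$. For $\xi\in\R^{m+1}_{++}$, let $\lambda_i=\xi_i$ for $i\in I$ and $\lambda_i=0$ for the other $i\ge1$. For $x\in\cF_0$, define
\[
Y_I(x,\xi)=\arg\min_{y\in\cX}\Big\{\nabla\phi_\lambda(x)^Ty+q_\lambda(y)+\frac{\xi_0}2\|y-x\|^2\Big\}.
\]
Where $Y=Y_I(x,\xi)\ne x$, define $\Psi_I(x,\xi)=(x,l)$ by
\[
l_i=-\frac{2h_i(Y;x,\nabla\phi(x),0)}{\|Y-x\|^2}\quad(i\in I),\qquad l_0=\xi_0-\sum_{i\in I}\xi_il_i,
\]
and $l_i=\xi_i$ for the other $i\ge1$. Note that $\Psi_I$ acts between spaces of equal dimension. These maps have two properties.

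First, they are locally Lipschitz when $x$ is restricted to one $D_j$. Indeed, $Y_I$ is locally bounded, as in Lemma \ref{trial}(i). If two functions are $\rho$-strongly convex on $\cX$, and their difference is $\gamma$-Lipschitz on a set containing both minimizers, then the minimizers are at most $\gamma/\rho$ apart. As the $q_i$ are Lipschitz on compact subsets of $\cX$, the claim follows for $Y_I$, and then for $\Psi_I$. So the domain of $\Psi_I$ is a countable union of sets on which both maps are Lipschitz.

Second,
\begin{equation}\label{cover}
\begin{array}{c}
\mbox{if $T(x,l)\ne x$, then for some $I$ and $\xi$,}\\[2pt]
(x,l)=\Psi_I(x,\xi)\quad\mbox{and}\quad T(x,l)=Y_I(x,\xi).
\end{array}
\end{equation}
To see this, note that the $h_i$ are strictly convex. Thus the midpoint of $x$ and $T(x,l)$ satisfies the inequality constraints of \eqref{sub} strictly, and \eqref{sub} has a Lagrange multiplier $\lambda$. Let $I$ be its support. Take $\xi_0=l_0+\sum_{i\in I}\lambda_il_i$, $\xi_i=\lambda_i$ for $i\in I$, and $\xi_i=l_i$ otherwise. Then $T(x,l)$ minimizes the Lagrangian, so it equals $Y_I(x,\xi)$. Complementarity gives the formula for $l_i$, $i\in I$.

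(a) Restrict $\Psi_I$ to the pairs $(x,\xi)$ that occur in \eqref{cover}, and apply Lemma \ref{gmt}(i) to each Lipschitz piece. Up to a null set, $\{(x,l):T(x,l)\neq x\}$ is then covered by countably many sets on which $T=Y_I\circ\Psi_I^{-1}$ is Lipschitz. Elsewhere $T(x,l)=x$. By extension, there are Lipschitz maps $T_1,T_2,\ldots$ on $\R^n\times\R^{m+1}$ such that, at almost every point of its domain, $T$ agrees with one of them.

By Fubini's theorem and Lemma \ref{gmt}(ii), almost every $(l,\theta)$ has two properties: $T(x,l)\in\{T_j(x,l):j\ge1\}$ for almost every $x\in\cF_0$, and every map $x\mapsto x+\theta(T_j(x,l)-x)$ has property $N^{-1}$. Together they give (a).

(b) Let $N$ be a null Borel set. The point $Y=Y_I(x,\xi)$ satisfies
\[
x-\xi_0^{-1}\nabla\phi_\lambda(x)=Y+\xi_0^{-1}\nabla q_\lambda(Y).
\]
For fixed $\xi$, the right side ranges over a null set as $Y$ ranges over $N$. For fixed $\lambda$ and almost every $\xi_0$, the left side has property $N^{-1}$ as a function of $x\in\cF_0$. This follows from Lemma \ref{gmt}(ii), applied to a Lipschitz extension of each $\nabla\phi_\lambda|_{D_j}$. By Fubini's theorem, the Borel set $Y_I^{-1}(N)$ is null. Its image under $\Psi_I$ is then null too. By \eqref{cover}, these images and $N\times\R^{m+1}$ cover $T^{-1}(N)$.
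\end{proof}

The last lemma describes the iteration near a regular KKT point. It extends the computation in \cite{DD} to moving constraints. We use the notation of Definition \ref{reg}.

\begin{lemma}\label{local}
Let $x^*$ be a regular KKT point and $\bar l\in\R^{m+1}_{++}$. Put
\[
E=\Big(\sum_{i=0}^m\lambda_i^*\bar l_i\Big)I-\nabla^2\phi_{\lambda^*}(x^*),\qquad B=H+V^TEV .
\]
\begin{itemize}
\item[\rm(i)] There is a $C^1$ map $\tilde T$ on a neighborhood of $(x^*,\bar l)$ such that $\tilde T(x,l)$ solves \eqref{sub} whenever $x\in\cF$ and $s\in\cS(x)$. In particular, $\tilde T(x^*,l)=x^*$.
\item[\rm(ii)] $B\succ0$, and the eigenvalues of $D_x\tilde T(x^*,\bar l)$ are those of $I-B^{-1}H$, completed by zeros.
\item[\rm(iii)] If $H\succ0$, then $x^*$ is a strict local minimizer of \eqref{P}.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s^*\in\cS(x^*)$ and $h^*=\sum_i\lambda_i^*h_i(\cdot;x^*,s^*,\bar l)$. By the KKT conditions and strong convexity,
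\begin{equation}\label{growth}
h^*(y)\ge F(x^*)+\frac{\bar l_0}2\|y-x^*\|^2\quad(y\in\cX),\qquad h^*(x^*)=F(x^*).
\end{equation}
The function $h^*-F_{\lambda^*}$ is $C^2$ near $x^*$, with gradient $0$ and Hessian $E$ at $x^*$. Hence $\nabla^2(h^*\circ\psi)(0)=W+J^TEJ$, and this matrix is positive definite by \eqref{growth}. In particular $B\succ0$.

Consider the $C^1$ system in $(\zeta,\lambda_\cA)$
\begin{equation}\label{sys}
\nabla_\zeta\sum_{i\in\cA\cup\{0\}}\lambda_ih_i(\psi(\zeta);x,s,l)=0,\qquad h_i(\psi(\zeta);x,s,l)=0\quad(i\in\cA),
\end{equation}
where $s_i=\nabla\phi_i(x)$ for the indices that occur. At $(x^*,\bar l)$ it is solved by $(0,\lambda^*_\cA)$. Its linearization there, with $l$ fixed, is
\[
(W+J^TEJ)\dot\zeta+C^T\dot\lambda=J^TE\dot x,\qquad C\dot\zeta=0 .
\]
By (R2), this is uniquely solvable. The implicit function theorem gives a locally unique $C^1$ solution of \eqref{sys}, and we put $\tilde T(x,l)=\psi(\zeta(x,l))$. Solving the linearized system gives $D_x\tilde T(x^*,\bar l)=VB^{-1}V^TE$. Since $B^{-1}V^TEV=I-B^{-1}H$, (ii) follows.

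For (i), let $(x^j,l^j)\to(x^*,\bar l)$ with $x^j\in\cF$, let $s^j\in\cS(x^j)$, and let $y^j$ solve \eqref{sub}. It suffices to show that $y^j=\tilde T(x^j,l^j)$ for large $j$. The $y^j$ are bounded, and
\[
\sum_i\lambda^*_ih_i(y^j;x^j,s^j,l^j)\le F(x^j).
\]
Hence $y^j\to x^*$ by \eqref{growth}. The constraints with $i\notin\cA$ are therefore eventually inactive at $y^j$, so the vectors $\mu^j$ from \eqref{subFJ} are supported on $\cA\cup\{0\}$.

If $\mu$ is an accumulation point of $\{\mu^j\}$, then $x^*$ minimizes $\sum_i\mu_ih_i(\cdot;x^*,s^*,\bar l)$ over $\cX$. Thus $\sum_i\mu_i\nabla(F_i\circ\psi)(0)=0$. The vector $(1,\lambda^*)$ satisfies the same equation, so (R2) gives $\mu=\mu_0(1,\lambda^*)$ with $\mu_0>0$. It follows that $\lambda^j:=\mu^j/\mu^j_0\to(1,\lambda^*)$. In particular, the constraints in $\cA$ are eventually active at $y^j$. By \eqref{subFJ},
\[
-\nabla\phi_{\lambda^j}(x^j)-\Big(\sum_i\lambda_i^jl_i^j\Big)(y^j-x^j)\in\partial q_{\lambda^j}(y^j)+\cN_\cX(y^j),
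\]
so (R3) gives $y^j\in\cM$ for large $j$. Then $(\psi^{-1}(y^j),\lambda^j_\cA)$ solves \eqref{sys}, and local uniqueness proves (i).

For (iii), choose $\bar l_i>\|\nabla^2\phi_i(x^*)\|$ for $i\in\cA\cup\{0\}$. Then $B\succ H\succ0$. By (ii), $\tilde T(\cdot,\bar l)$ is a contraction on a small ball about $x^*$ in a suitable norm. Let $x\ne x^*$ be feasible and in this ball, and let $y=\tilde T(x,\bar l)$, so that $y\neq x$. If the ball is small enough, then $F_i(y)\le h_i(y)$ for $i\in\cA\cup\{0\}$, and $F_i(y)<0$ for the other $i$. Thus $y\in\cF$ and $F(y)\le h_0(y)<h_0(x)=F(x)$. Iterating and passing to the limit gives $F(x^*)<F(x)$.
\end{proof}

The main theorem covers two settings. The first is deterministic and allows every problem satisfying Assumptions \ref{A1} and \ref{A2}. The second uses no relaxation.
\begin{itemize}
\item[(A)] $\theta\in(0,1)$ and $e^k=0$ for all $k$.
\item[(B)] $\theta=1$, $\cX=\R^n$, and $p,q_1,\ldots,q_m$ have locally Lipschitz gradients. The $e^k$ are independent and uniform on $[0,\eps_k]^{m+1}$, where $\eps_k>0$ tends to zero at any rate.
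\end{itemize}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $N\subset\R^n$ be null. The following is true for almost every $(\sigma,\theta)$ in setting {\rm(A)}, and for every $\sigma$ with probability one in setting {\rm(B)}. For almost every $x^0\in\cF$, every run of the stabilized SCP method from $x^0$ has these properties.
\begin{itemize}
\item[\rm(i)] No iterate lies in $N$.
\item[\rm(ii)] If the run converges to a regular KKT point $x^*$, then $\bar l=\lim l^k$ exists and $P=(1-\theta)I+\theta D_x\tilde T(x^*,\bar l)$ has spectral radius at most $1$.
\item[\rm(iii)] The run does not converge to a regular strict saddle. That is, $H\succeq0$ at any regular limit.
\end{itemize}
\end{theorem}

\begin{proof}
The limit $\bar l$ exists by Lemma \ref{settle}. If $H$ has a negative eigenvalue, then $B^{-1}H$ has an eigenvalue $\nu<0$, and $P$ has the eigenvalue $1-\theta\nu>1$. So (ii) implies (iii). To prove (i) and (ii), enlarge $N$ to a null Borel set containing $\cF\setminus\cF_0$.

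Fix $\theta$, and call $(x^*,\bar l)$ \emph{unstable} if $x^*$ is a regular KKT point for which $P$ has spectral radius greater than $1$. By Lemmas \ref{cone} and \ref{local}, each unstable pair has an open neighborhood $U\times U'$, contained in the domain of $\tilde T$, with the following property. For every sequence $\{l^j\}\subset U'$, the set of points whose orbit under the successive maps $x\mapsto x+\theta(\tilde T(x,l^j)-x)$ stays in $U$ is null. We call it the \emph{trapped set} of $(U,U',\{l^j\})$.

As in \cite{Lee}, Lindel\"of's lemma lets us cover all unstable pairs by countably many such neighborhoods. If a run violates (ii), then for one of them and some $k$, the iterate $x^k$ lies in the trapped set of $(U,U',\{l^j\}_{j\ge k})$ and $b^j$ is constant for $j\ge k$.

Setting (A). Since $\cG$ is countable, Proposition \ref{null}(a) shows that for almost every $(\sigma,\theta)$ all the maps
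\[
\Phi_b(x)=x+\theta(T(x,\sigma\odot b)-x),\qquad b\in\cG,
\]
have property $N^{-1}$. Fix such a pair. Let $N_0$ be the union of $N$ and the countably many trapped sets of constant sequences $\sigma\odot b$. Put $N_{j+1}=N_j\cup\bigcup_b\Phi_b^{-1}(N_j)$. All these sets are null. A run that violates (i) or (ii) has a first iterate $x^k$ in $N_0$. The earlier iterates lie in $\cF_0$, so each earlier step applies some $\Phi_b$. Hence $x^0\in N_k$.

Setting (B). Let $x^0$ have a positive density on $\R^n$ and be independent of $\{e^k\}$. Fix one of the countably many eventually constant sequences $\{b^k\}\subset\cG$, and put $l^k=(\sigma+e^k)\odot b^k$. Define $z^0=x^0$, and $z^{k+1}=T(z^k,l^k)$ as long as $z^k\in\cF_0$.

We claim that the law of $z^k$, on the event that $z^k$ is defined, is absolutely continuous. This is true for $k=0$. If it is true for $k$, then $(z^k,l^k)$ has an absolutely continuous law, because $l^k$ has a density and is independent of $z^k$. Proposition \ref{null}(b) then gives the claim for $k+1$.

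So almost surely no $z^k$ lies in $N$. Membership in a trapped set is a Borel condition on the point and the sequence jointly, and $z^k$ is independent of $\{l^j\}_{j\ge k}$. By Fubini's theorem, almost surely no $z^k$ lies in a trapped set of $\{l^j\}_{j\ge k}$ either. Almost surely, both statements hold for all the sequences $\{b^k\}$ at once.

On this event, every finite initial segment of a run coincides with a segment of one of the sequences $\{z^k\}$, which gives (i). Every convergent run coincides with one of them entirely, which gives (ii). A last application of Fubini's theorem, to $x^0$ and $\{e^k\}$, completes the proof.
\end{proof}

For generic semialgebraic problems, neither convergence nor regularity has to be assumed.

\begin{theorem}\label{locmin}
Let Assumptions \ref{A1} and \ref{A2} hold, with semialgebraic data satisfying {\rm(T)}. For almost every $(\alpha,\beta)$, the following holds for $P(\alpha,\beta)$, for almost every $(\sigma,\theta)$ in setting {\rm(A)}, and for almost every $\sigma$ with probability one in setting {\rm(B)}. From almost every feasible $x^0$, every bounded run of the stabilized SCP method converges R-linearly to a strict local minimizer.
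\end{theorem}

\begin{proof}
Take $(\alpha,\beta)$ as in Theorem \ref{generic}. For each of the finitely many points $x^*$ in that theorem and each $b\in\cG$, form $B$ with $\bar l=\sigma\odot b$. The matrix $B$ is affine in $\sigma_0$ with slope $b_0V^TV\succ0$. So $\det(2B-\theta H)$ is a nonzero polynomial in $\sigma_0$. After discarding a null set of parameters, none of these determinants vanishes.

Apply Theorem \ref{main} with $N=\cO\setminus\cO_2$, and consider a bounded run with properties (i)--(iii). Its iterates lie in $\cO_2$, so by Theorem \ref{first} its accumulation points are limiting Fritz John points. They form a finite set, which is connected by Remark \ref{conn}(b). Thus the run converges to a regular KKT point $x^*$ with $H$ nonsingular. By (iii), $H\succ0$, and Lemma \ref{local}(iii) shows that $x^*$ is a strict local minimizer.

Each eigenvalue of $P$ is $1-\theta$ or $1-\theta\nu$, where $\nu>0$ is an eigenvalue of $B^{-1}H$. We have $\theta\nu\le2$ by (ii), and $\theta\nu\ne2$ by the choice of parameters. Hence $P$ has spectral radius less than $1$. For large $k$, the maps $x\mapsto x+\theta(\tilde T(x,l^k)-x)$ fix $x^*$ and are uniform contractions near it in a suitable norm. This gives R-linear convergence.
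\end{proof}

\begin{remark}
The randomization in (B), the relaxation in (A) and condition (T) cannot simply be dropped. Take $c=1/2$. In (a) and (b) below we minimize $f(x)=\frac12(x_1-3)^2+\cos x_2$ over the wedge $|x_2|\le x_1$, with $\theta=1$. The only Fritz John point on the axis $x_2=0$ is the regular strict saddle $(3,0)$. In both examples, a run that reaches the axis stays on it by symmetry. It is then bounded, and converges to $(3,0)$ by Theorem \ref{first}.
\begin{itemize}
\item[(a)] Let $\cX=\R^2$, $g_{1,2}(x)=-x_1\pm x_2$, and use $l=(2,2,2)$ throughout. No trial is rejected, so this is also the exact SCP method of \cite{Lu}. At $x=0$, subproblem \eqref{sub} has solution $(1,0)$, multipliers $(1/2,1/2)$ and independent constraint gradients $(1,\pm1)$. Both constraints therefore remain active for feasible $x$ near $0$. Since $h_1(y)-h_2(y)=2y_2$, all these points reach the axis in one step.
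\item[(b)] Let $m=0$ and let $\cX$ be the wedge. If $x^0$ is near $(20,0)$ and the first trial constant lies in $[2/3,3/4]$, then the trial point is $0$ and it is accepted. So in the presence of a set constraint, random trial constants cannot replace the relaxation.
\item[(c)] Let $n=1$, $m=0$, $\cX=\R$, $f=x^2/2$, $p=2|x|$ and $u=3\max\{x,0\}$. Then (T) fails at $0$. Let $|\alpha|<1/2$ and $\theta<1$. For $x^0<0$ close to $0$, every subproblem has solution $0$ and $x^k=(1-\theta)^kx^0$. The limit $0$ is not a local minimizer, since the objective has right derivative $-1-\alpha$ there.
\end{itemize}
\end{remark}

\begin{remark}
Theorem \ref{main} concerns limits of runs and, through Remark \ref{conn}(b), isolated accumulation points. It makes no claim about other accumulation points, about nonregular limits, or about line searches that reset the constants forever. If $\cX$ has empty interior, it should be applied within the affine hull of $\cX$.
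\end{remark}

\end{document}
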